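# Sharp Recovery Thresholds for Partial-Component Sampling of Random Spectra in Multidimensional NMR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional NMR experiment can be shortened by skipping indirect times (nonuniform sampling, NUS) or by skipping individual quadrature components (partial-component sampling, PCS). We determine how many peaks hypercomplex $\ell_1$ minimization recovers under each choice. The dimension is fixed and the grid is large. Spectra are noiseless and on the grid, with i.i.d. occupancy and i.i.d. nonconstant peak phases. Schedules are i.i.d. across nonzero indirect times and treat sine and cosine alike, and the time origin is either read in full or omitted. Every such schedule has a sharp threshold for exact recovery, given by a variational formula. When the phase factors have mean zero, selecting components independently is optimal in this class, and we identify exactly which schedules tie with it. All of them tie if the phase factors are also factorizable; without factorizability, NUS can need nearly $2^{d-1}$ times as many measurements. When the mean is nonzero, reading the origin strictly raises the threshold of independent PCS.

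## 1. Introduction

With phase-sensitive detection, a $d$-dimensional NMR experiment records $2^{d-1}$ complex free induction decays (FIDs) at each point of a grid of indirect times. Together they form one hypercomplex FID [1]. NUS saves time by visiting only some grid points. Random phase detection (RPD) [2] visits every point but records one FID there, and PCS [3] allows any subset at any point.

It has been unclear whether this freedom helps at a fixed measuring time. Schuyler et al. [4] reported that it reduces sampling artifacts. Monajemi, Donoho, Hoch and Schuyler [5] introduced a hypercomplex coherence and tested a *Method Equivalence Hypothesis* for it. The methods came out close but statistically distinguishable. However, the coherence values they report, of order $N^{-1/2}$ on a grid of $N$ points, certify recovery of only about $\sqrt N$ peaks. They do not show where any method stops working.

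That is a question about phase transitions, a viewpoint developed for NMR in [6]. For Gaussian matrices the transition is known for scalar [7] and block-valued [8, 9] coefficients. For structured matrices, universality is known for iterative algorithms and strongly convex programs [10, 11, 12]. Chen et al. [13] recently proved the Gaussian threshold for exact recovery from random Fourier samples, for real or complex coefficients with uniformly random signs or phases. PCS falls outside these results. Its coefficients are blocks, its component choices are dependent, and NMR phases are far from uniform.

Here we find the threshold for the random schedules and random on-grid spectra of Section 2 (Theorem 4.2). It depends in general on both the schedule and the phase law, and it need not be Gaussian. For phase factors of mean zero we find the best threshold and characterize the schedules that attain it (Theorem 5.1). We also prove the exact-recovery form of method equivalence in two cases: factorizable phase factors of mean zero, and phase laws of any mean that are symmetric in each indirect dimension (Theorem 5.2).

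## 2. Random schedules and random spectra

Fix $d\ge2$, and put $r=d-1$ and $m=2^r$. Let $V=\mathbb H_d$ be the commutative real algebra generated by $\mathbf i_1,\dots,\mathbf i_d$ with $\mathbf i_j^2=-1$. Products of distinct generators form an orthonormal basis, and $|\cdot|$ is the Euclidean norm. For $g\subset\{1,\dots,r\}$, we write $\mathbf i_g$ both for $\prod_{j\in g}\mathbf i_j$ and for the orthogonal map that multiplies by it. Then
$$V=\bigoplus_gV_g,\qquad V_g=\operatorname{span}(\mathbf i_g,\mathbf i_g\mathbf i_d).$$

As in [5], a point $t$ of the indirect grid $G=\mathbb Z_T^r$ is an *indel*. Put $N=T^r$. *Read* $g$ at an indel returns the $V_g$-component of the FID at all $T_d$ direct times. This is scheme S4 with approach A2 in [5]. A *schedule* assigns a set $J(t)$ of reads to each indel, and $\Pi_J$ denotes the projection onto $\bigoplus_{g\in J}V_g$.

The Fourier transform in the direct dimension preserves each $V_g$. The problem therefore splits into $T_d$ *planes* that share one schedule. In a plane, a spectrum $x:G\to V$ has the isometric transform
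$$\hat x(t)=N^{-1/2}\sum_kF(k,t)x(k),\qquad F(k,t)=\exp\Big(\frac{2\pi}T\sum_{j\le r}k_jt_j\mathbf i_j\Big).$$
Define the projection $\mathsf P$ by $\widehat{\mathsf Px}(t)=\Pi_{J(t)}\hat x(t)$. The reconstruction rule of [5] is
$$(P_{\mathbb H,1})\qquad\min\sum_k|x(k)|\quad\text{subject to}\quad\mathsf Px=\mathsf Px_0 .$$

The following assumptions hold throughout, and $T\to\infty$.

**Schedules.** The sets $J(t)$, $t\ne0$, are independent copies of a random set $J$. Its law is unchanged by each swap $g\mapsto g\triangle\{j\}$ of sine and cosine. Every read then has the same probability $\delta$, and we assume $0<\delta<1$. The origin is either *read* in full or *omitted*. The main examples are:

- **NUS:** $J$ contains all reads with probability $\delta$, and is otherwise empty.
- **Independent PCS:** each read is taken independently with probability $\delta$.
- **Fixed-cardinality PCS:** $J$ is a uniform set of $\delta m$ reads. RPD is the case $\delta=1/m$.

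**Spectra.** Each site of each plane has an independent *label* $(\omega,u)$, independent of the schedule. Here $\omega$ is uniform on $[0,1]$. The *phase factor* $u$ is independent of $\omega$ and has a law $\nu$ on the unit sphere of $V$, which is not a point mass. The support is $S=\{k:\omega_k<\epsilon\}$. On it, $x_0(k)$ is an arbitrary positive multiple of $u_k$.

## 3. Sampling in real coordinates

Norms and inner products on $G$ are normalized, so that $\|y\|^2=N^{-1}\sum_k|y(k)|^2$ and $\|y\|_1=N^{-1}\sum_k|y(k)|$.

### 3.1. Cells

A *cell* is a set $c=\{\sigma t:\sigma\in\{\pm1\}^r\}$ with $0<t_j<T/2$ for all $j$. Cells cover all but $O(N/T)$ indels. For $p\subset\{1,\dots,r\}$ put
$$O_{c,p}(k)=\sqrt{m/N}\,\prod_{j\in p}\sin(2\pi k_jt_j/T)\prod_{j\notin p}\cos(2\pi k_jt_j/T).$$
These are rows of an orthogonal matrix, and $O_c$ denotes the $m\times N$ block belonging to $c$. With $\sigma^p=\prod_{j\in p}\sigma_j$,
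$$\hat x(\sigma t)=m^{-1/2}\sum_p\sigma^p\,\mathbf i_p\,(O_cx)_p .$$
Thus $\mathsf P$ acts on $O_cx\in\mathbb R^m\otimes V$ as the projection $P$ with blocks
$$P_{pp'}=\frac1m\sum_\sigma\sigma^p\sigma^{p'}\,\mathbf i_p^\top\Pi_{J(\sigma t)}\mathbf i_{p'} .\tag{1}$$
Its law does not depend on $c$ or $T$.

For a random operator $K$ on $\mathbb R^m\otimes V$, put $\tau(K)=m^{-1}\sum_pEK_{pp}$, an operator on $V$. The same formula defines a scalar $\tau(B)$ for a random $m\times m$ matrix. An operator on $V$ acts on $\mathbb R^m\otimes V$ through the second factor. Note that $\tau(P)=\delta I$.

In the basis of $V$, the projection $P$ is an array of random $m\times m$ matrices. Let $\mathcal B$ be the unital algebra they generate. It is finite-dimensional and closed under transposition.

Writing $v=v_1+v_2\mathbf i_d$ identifies $V$ with $\mathbb H_r\otimes\mathbb R^2$. For an operator $X=(X^{ab})_{a,b\le2}$ on $V$, let $X_g$ be the $2\times2$ matrix with entries $\operatorname{tr}(\mathbf i_g^\top X^{ab})$. Put
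$$\theta_g=\operatorname{Cov}(1\{\emptyset\in J\},1\{g\in J\}).$$

**Lemma 3.1.** *Every $B\in\mathcal B$ satisfies $EB=\tau(B)I$. Moreover,*
$$\mathcal T(X):=\tau\big((P-\delta)X(P-\delta)\big)=\frac1m\sum_g\theta_g\,\mathbf i_g\otimes X_g.\tag{2}$$

*Proof.* Two operations preserve the law of $P$: flipping $\sigma_j$, and multiplying $\hat x(\sigma t)$ by $\sigma_j\mathbf i_j$. Both act on the factor $\mathbb R^m$ alone. The first multiplies coordinate $p$ by $(-1)^{1\{j\in p\}}$. The second is a signed version of the permutation $p\mapsto p\triangle\{j\}$. The matrix $EB$ commutes with all of these, so it is scalar.

Let $D=\Pi_J-\delta$ and $X'=m^{-1}\sum_p\mathbf i_pX\mathbf i_p^\top$. By (1) and independence across $\sigma$,
$$\mathcal T(X)=m^{-1}\sum_p\mathbf i_p^\top E[DX'D]\,\mathbf i_p .$$
The operator $X'$ is the orthogonal projection of $X$ onto the commutant of $\mathbb H_r$, so $X'=m^{-1}\sum_g\mathbf i_g\otimes X_g$. Since $\mathbf i_g$ maps $V_h$ to $V_{h\triangle g}$, we have $E[D\mathbf i_gD]=\theta_g\mathbf i_g$. ∎

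### 3.2. The large-grid limit

Fix a free ultrafilter on the values of $T$. A bounded sequence converges if it has the same limit along every such ultrafilter. Let $\mathcal S$ be the Hilbert space of mean-square bounded sequences of random functions $G\to\mathbb R$, with inner product $\lim E\langle y,y'\rangle$, modulo null sequences. An element $B\in\mathcal B$ acts on $\mathcal S$ by $\sum_cO_c^\top B_cO_c$, where $B_c$ is its value in cell $c$.

**Proposition 3.2.** *There is a closed subspace $\mathcal H=\mathbb R\oplus\mathcal G\oplus\mathcal N$ of $\mathcal S$ with the following properties.*

1. *$\mathcal H$ is isometrically identified with $L^2(\omega,u,\mathcal G)$, where $\mathcal G$ is a space of centered jointly Gaussian variables independent of the label. The identification commutes with sitewise maps $\Phi(y^1,\dots,y^n,\omega,u)$ that are measurable, uniformly Lipschitz in $y$, and bounded at $y=0$.*
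2. *The projection $\sum_cO_c^\top O_c$ is the identity on $\mathcal G\oplus\mathcal N$, and this space is invariant under $\mathcal B$. If $\tau(B)=0$, then $B\mathcal N\subset\mathcal G$.*
3. *$\mathcal G$ is the closure of $\bigcup_n\mathcal G_n$. Here $\mathcal G_0=0$, and $\mathcal G_{n+1}$ is the closed span of all $B\phi$ with $\tau(B)=0$ and $\phi\in L^2(\omega,u,\mathcal G_n)\ominus(\mathbb R\oplus\mathcal G_n)$.*

The proof is in Appendix A. Property 2 is the mechanism behind orthogonal message passing [14].

It follows that $\mathsf P$ is an orthogonal projection on $\mathcal H\otimes V$. On constants it is the identity if the origin is read, and zero otherwise. For $\phi\in\mathcal N\otimes V$ and $K$ with entries in $\mathcal B$, property 2 gives
$$K\phi-\tau(K)\phi\in\mathcal G\otimes V,\qquad\operatorname{Cov}(K\phi)=\tau\big(K\operatorname{Cov}(\phi)K^\top\big).\tag{3}$$

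Suppose $y=\zeta+\phi\in(\mathcal G\oplus\mathcal N)\otimes V$ satisfies $\mathsf Py=y$. Then $\langle y,\mathsf P\phi\rangle=\|\phi\|^2$ and $\|\mathsf P\phi\|^2=\delta\|\phi\|^2$, so $\|y-\mathsf P\phi/\delta\|^2=\|y\|^2-\|\phi\|^2/\delta$. Hence
$$\|\zeta\|^2\ge(1-\delta)\|y\|^2,\quad\text{with equality if and only if }y=\mathsf P\phi/\delta.\tag{4}$$

## 4. The threshold for hypercomplex sparse recovery

The threshold is determined by a feasibility problem on one site and one cell.

**Definition 4.1.** A density $\epsilon\in[0,1]$ is *admissible* if there exist

- a centered Gaussian vector $\zeta\in V$, independent of the label,
- a $V$-valued function $v=v(\zeta,\omega,u)$, and
- an operator $K$ depending on the schedule in one cell, with $PK=K$,

such that the following hold with $\bar K=\tau(K)$:

(A1) $|v|\le1$; $v=u$ when $\omega<\epsilon$; and $Ev=0$ if the origin is omitted.

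(A2) $E(v-\zeta)\zeta^\top=0$.

(A3) $\operatorname{Cov}(v-\zeta)\preceq\bar K\bar K^\top$ and $\tau(KK^\top)-\bar K\bar K^\top\preceq\operatorname{Cov}\zeta$.

**Theorem 4.2.** *Under the assumptions of Section 2, there is a largest admissible density $\epsilon^*$, and $\epsilon^*\le\delta$. Let $T_d\le e^{\sqrt N}$. With probability tending to one, simultaneously for all peak heights:*

- *if $\epsilon<\epsilon^*$, then $x_0$ is the unique solution of $(P_{\mathbb H,1})$ in every plane;*
- *if $\epsilon>\epsilon^*$, then $x_0$ is not a solution in any given plane.*

*Proof.* Call $v\in\mathcal H\otimes V$ a *certificate at $\epsilon$* if $\mathsf Pv=v$, $|v|\le1$, and $v=u$ on $\{\omega<\epsilon\}$.

*Step 1: a certificate gives admissibility.* Decompose $v=Ev+\zeta+\phi$ along $\mathbb R\oplus\mathcal G\oplus\mathcal N$. Since $\mathcal N$ is infinite-dimensional, we can write $\phi=(\operatorname{Cov}\phi)^{1/2}\tilde\phi$, where $\tilde\phi\in\mathcal N\otimes V$ has covariance $I$.

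Project each coordinate of $v-Ev$ onto the span of all $B\tilde\phi_b$, where $B\in\mathcal B$ and $\tilde\phi_b$ is a coordinate of $\tilde\phi$. The result has the form $K\tilde\phi$. This projection commutes with $\mathcal B$, so $PK\tilde\phi=K\tilde\phi$, and (3) gives $PK=K$. Also by (3),
$$\bar K=Ev\tilde\phi^\top=(\operatorname{Cov}\phi)^{1/2},\qquad\tau(KK^\top)\preceq\operatorname{Cov}v=\operatorname{Cov}\zeta+\bar K\bar K^\top .$$
Thus $\zeta$, $E[v\mid\zeta,\omega,u]$ and $K$ satisfy (A1)–(A3).

*Step 2: admissibility gives a certificate.* Project the entries of $K$ onto $\mathcal B$ in the inner product $\tau(B^\top B')$. This preserves $PK=K$ and $\bar K$, and does not increase $\tau(KK^\top)$.

Start with $\zeta^0=0$. Given $\zeta^i\in\mathcal G\otimes V$ with $\operatorname{Cov}\zeta^i\preceq\operatorname{Cov}\zeta$, let $\zeta'$ be an independent Gaussian vector that makes up the missing covariance. Put
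$$v^i=E_{\zeta'}\,v(\zeta^i+\zeta',\omega,u)=Ev+\zeta^i+\phi^i .$$
By (A2), $\phi^i\in\mathcal N\otimes V$. By Jensen's inequality, $\operatorname{Cov}\phi^i\preceq\bar K\bar K^\top$. So $\phi^i=\bar K\tilde\phi^i$ for some $\tilde\phi^i\in\mathcal N\otimes V$ with $\operatorname{Cov}\tilde\phi^i\preceq I$.

Set $\zeta^{i+1}=(K-\bar K)\tilde\phi^i$. By (3) and (A3), it lies in $\mathcal G\otimes V$ and has covariance at most $\operatorname{Cov}\zeta$, so the construction continues. The averages telescope:
$$\frac1n\sum_{i<n}v^i=Ev+\frac1n\sum_{i<n}K\tilde\phi^i-\frac{\zeta^n}n .$$
The first two terms on the right lie in the range of $\mathsf P$. Any weak limit is therefore a certificate. It inherits any bound on $|v|$ that holds on $\{\omega\ge\epsilon\}$.

*Step 3: the largest density.* The sets of certificates are weakly compact and decrease with $\epsilon$, and $0$ is a certificate at $\epsilon=0$. So the maximum $\epsilon^*$ exists. By Steps 1 and 2 it does not depend on the ultrafilter.

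For a certificate at $\epsilon>0$, the vector $y=v-Ev$ is nonzero, because $\nu$ is not a point mass. Since $\zeta$ is independent of the label,
$$\|\zeta\|^2=\langle y,\zeta1\{\omega\ge\epsilon\}\rangle\le\sqrt{1-\epsilon}\,\|y\|\,\|\zeta\| .$$
Together with (4), this gives $\epsilon\le\delta$.

*Step 4: failure.* Put $\psi(h)=\langle u,h\rangle$ if $\omega<\epsilon$, and $\psi(h)=|h|$ otherwise. The site average of $\psi(h)$ is the derivative of $\|\cdot\|_1$ at $x_0$ in direction $h$.

If $\epsilon>\epsilon^*$, there is no certificate. Separation of convex sets gives $h\in\mathcal H\otimes V$ with $\mathsf Ph=0$ and $E\psi(h)<0$. Represent $h$ by exact null vectors on the finite grids. By Proposition 3.2, $\psi(h)-E\psi(h)$ has no Fourier component at the origin. Hence the site average of $\psi(h)$ converges in mean square to $E\psi(h)<0$. This proves failure along every ultrafilter.

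*Step 5: recovery.* Let $\epsilon<\epsilon^*$, and take an admissible triple at $\epsilon^*$. On $\{\omega\ge\epsilon\}$, replace $v$ by its conditional mean given $\zeta$. Conditions (A1)–(A3) then hold at $\epsilon$, and on that event
$$|v|\le1-2\kappa,\qquad 2\kappa=\frac{\epsilon^*-\epsilon}{1-\epsilon}\,(1-|Eu|)>0 .$$
On the finite grid define
$$\mathcal D_a=\{v:\ v=u\text{ on }S,\ |v|\le1-a\text{ off }S\},\qquad\Gamma_a=\operatorname{dist}(\mathcal D_a,\operatorname{ran}\mathsf P).\tag{5}$$
Step 2 and Proposition 3.2 give $E\Gamma_{2\kappa}^2\to0$. Lemma B.1 improves this to $\Gamma_\kappa\le N^{-1/6}$ with probability tending to one.

Fix a schedule for which this event has conditional probability at least $1/2$ and for which the conclusion of Lemma B.2 holds. Such schedules have probability tending to one. Changing $j$ labels changes $\Gamma_\kappa$ by at most $2\sqrt{j/N}$. Concentration in the Hamming metric, with $j=N^{7/9}$, gives $\Gamma_\kappa\le3N^{-1/9}$ except with probability $2e^{-cN^{5/9}}$. By a union bound, this estimate and that of Lemma B.2 hold in all planes.

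Let $v\in\mathcal D_\kappa$ attain $\Gamma_\kappa$. For $0\ne h\in\ker\mathsf P$, the directional derivative is at least
$$\langle v,h\rangle+\kappa\|h_{S^c}\|_1\ge\big(\kappa N^{-1/10}-3N^{-1/9}\big)\|h\|>0 .$$
So $x_0$ is the unique minimizer. ∎

## 5. Comparison of schedules

### 5.1. The optimal threshold

Write $u=u_1+u_2\mathbf i_d$ and define the $2\times2$ matrices
$$M_g=\big(E\langle u_a,\mathbf i_gu_b\rangle\big)_{a,b}=(Euu^\top)_g .$$
Let $\lambda_1,\lambda_2$ be the eigenvalues of $M_\emptyset$, and let $A=\{a:\lambda_a>0\}$. Take independent $Z_a\sim N(0,I_m/m)$ for $a\in A$, and put $R_a=|Z_a|$. For nonnegative functions $f_a$ of $R=(R_a)$ with $\sum_af_a^2\le1$, set
$$q_a=\epsilon\lambda_a+(1-\epsilon)Ef_a^2,\qquad L_a(f)=(1-\epsilon)Ef_aR_a-\sqrt{(1-\delta)q_a}.$$

Let $\epsilon_\lambda(\delta)$ be the largest $\epsilon$ for which some $f$ has $L_a(f)\ge0$ for all $a\in A$. The maximum is attained by weak compactness, and it is at most $\delta$ by Cauchy–Schwarz. It is positive, as $f_a=\min(sR_a,1/2)$ with small $s$ shows.

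The schedule enters through the condition
$$\theta_gM_g=0\quad\text{for every }g\ne\emptyset.\tag{6}$$
Independent PCS always satisfies it.

**Theorem 5.1.** *Assume the model of Section 2.*

*(a) If $Eu=0$, then $\epsilon^*\le\epsilon_\lambda(\delta)$, with equality if and only if (6) holds.*

*(b) Let $Eu\ne0$. If the origin is omitted, then $\epsilon^*<\epsilon_\lambda(\delta)$. If it is read and (6) holds, then $\epsilon^*\ge\epsilon_\lambda(\delta)$.*

*Proof.* Multiplication by $\exp(\varphi\mathbf i_d)$ preserves the problem and condition (6), so we may take $M_\emptyset$ diagonal. Put $\epsilon=\epsilon_\lambda(\delta)$.

*Attainment.* Assume (6), and assume that $Eu=0$ or the origin is read. Take a feasible $f$ and put
$$s_a=(1-\epsilon)Ef_aR_a,\qquad\zeta_a=s_aZ_a .$$
Let $v=u$ on the support and $v_a=f_aZ_a/R_a$ off it. Coordinates outside $A$ are zero. Then (A1) and (A2) hold.

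The matrix $X=E(v-\zeta)(v-\zeta)^\top$ has $X_\emptyset=\operatorname{diag}(q_a-s_a^2)$, and $X_g=\epsilon M_g$ for $g\ne\emptyset$. Take $K=PX^{1/2}/\delta$, so that $\bar K\bar K^\top=X$. By (2), (6) and $L_a(f)\ge0$,
$$\tau(KK^\top)-X=\frac{\mathcal T(X)}{\delta^2}=\frac{1-\delta}{\delta m}\,I_m\otimes\operatorname{diag}(q_a-s_a^2)\preceq\frac1mI_m\otimes\operatorname{diag}(s_a^2)=\operatorname{Cov}\zeta .$$
So $\epsilon$ is admissible.

*Converse.* Assume that $Eu=0$ or the origin is omitted, and let $v=Ev+\zeta+\phi$ be a certificate at $\epsilon$. Since $\mathsf P$ acts separately on $v_1$ and $v_2$, we may set $v_a=0$ for $a\notin A$. We show that $Eu=0$, that (6) holds, and that $v$ is a function of $\zeta$ alone on $\{\omega\ge\epsilon\}$. The last property rules out $\epsilon^*>\epsilon$, because a certificate at $\epsilon^*$ equals $u$ on $\{\epsilon\le\omega<\epsilon^*\}$. This will complete the proof.

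The functionals $L_a$ are concave. By maximality of $\epsilon$ they cannot all be positive at one $f$. So there are weights $w_a\ge0$, not all zero, with
$$\sum_{a\in A}w_aL_a(f)\le0\quad\text{for all }f.\tag{7}$$

All these weights are positive. To see this, suppose $A=\{1,2\}$ and, say, $w_2=0$. A feasible $f$ then maximizes $L_1$, with value $0$. The first-order condition gives $f_1=\min(1,sR_1)$ with $s=\sqrt{q_1/(1-\delta)}$. Gaussian integration by parts, applied to the projection of $sZ_1$ onto the unit ball, gives $Ef_1R_1\ge s\Pr(f_1<1)$. Since $L_1(f)=0$, this yields $(1-\epsilon)\Pr(f_1<1)\le1-\delta$. But $f_2$ vanishes where $f_1=1$, and $R_2$ is independent of $R_1$. Hence
$$(1-\epsilon)^2(Ef_2R_2)^2\le(1-\epsilon)^2\Pr(f_1<1)\,Ef_2^2<(1-\delta)q_2,$$
which contradicts feasibility.

Let $\tilde v(\zeta)$ be the odd part of $E[v\mid\zeta,\omega\ge\epsilon]$. Put
$$\tilde f_a=|\tilde v_a|,\qquad\tilde q_a=\epsilon\lambda_a+(1-\epsilon)E\tilde f_a^2,\qquad\rho_a=|\zeta_a|/\|\zeta_a\| .$$
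Then $\sum_a\tilde f_a^2\le1$, and
$$\sqrt{(1-\delta)\tilde q_a}\le\sqrt{1-\delta}\,\|v_a-Ev_a\|\le\|\zeta_a\|\le(1-\epsilon)E\tilde f_a\rho_a.\tag{8}$$
For the first inequality, our assumption gives $E|u_a-Ev_a|^2=\lambda_a+|Ev_a|^2$, and off the support $\tilde v_a$ is an orthogonal projection of $v_a-Ev_a$. The second is (4), and it shows that $\zeta_a\ne0$. The third follows from $\|\zeta_a\|^2=(1-\epsilon)E\langle\tilde v_a,\zeta_a\rangle$.

Let $\tilde L_a\ge0$ be the difference between the two ends of (8). Put $\alpha_a=(1-\epsilon)w_a$ and $\beta_a=\frac12\alpha_a\sqrt{(1-\delta)/\tilde q_a}$, and let $\Psi$ be the function in Lemma C.1. In (7), bound $\sqrt{q_a}$ by its tangent at $\tilde q_a$, and then maximize over $f$. This gives
$$0\ge\sum_aw_a\tilde L_a+\big[E\Psi(R^2)-E\Psi(\rho^2)\big]+E\Big[\Psi(\rho^2)-\sum_a(\alpha_a\tilde f_a\rho_a-\beta_a\tilde f_a^2)\Big],$$
where squares are taken coordinatewise. The middle term is nonnegative by Lemma C.1, and the last by the definition of $\Psi$. So all three terms vanish, with these consequences.

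- Equality holds throughout (8). Thus $Ev=0$, $v=\tilde v(\zeta)$ off the support, $v=\mathsf P\phi/\delta$, and $\tilde v_a$ is a nonnegative multiple of $\zeta_a$.
- The $\zeta_a$ are independent and isotropic in $\mathbb R^m$.
- The vector $\tilde f$ is the unique maximizer defining $\Psi(\rho^2)$, so it depends only on $\rho$.

Since $\tilde v$ is odd, $0=Ev=\epsilon Eu$. By rotation invariance, $X=\operatorname{Cov}\phi$ has $X_g=\epsilon M_g$ for $g\ne\emptyset$. Finally, $\zeta=(\mathsf P-\delta)\phi/\delta$, so $\operatorname{Cov}\zeta=\mathcal T(X)/\delta^2$. The left side has no $\mathbf i_g$ term for $g\ne\emptyset$, and (2) gives (6). ∎

### 5.2. Equivalence under symmetric phase errors

For $j\le r$, let $\pi_j$ be the automorphism of $V$ that changes the sign of $\mathbf i_j$ and fixes the other generators.

**Theorem 5.2.** *In the model of Section 2, suppose $\nu$ is invariant under $\pi_1,\dots,\pi_r$. Then all schedules with the same $\delta$ and the same treatment of the origin have the same threshold. The mean $Eu$ need not vanish.*

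*Proof.* Let $\Theta_j$ reflect the schedule in $t_j$ and replace every $u_k$ by $\pi_ju_k$. It preserves probability and sends $P$ to $\pi_jP\pi_j$, so it preserves $\mathcal B$ and $\tau$. By property 3 of Proposition 3.2, composition with $\Theta_j$ preserves $\mathcal G$ and $\mathcal N$. Therefore $v\mapsto\pi_j(v\circ\Theta_j)$ maps certificates to certificates.

Average a certificate over these commuting involutions. Then $\operatorname{Cov}\zeta$ and $\operatorname{Cov}\phi$ commute with every $\pi_j$. Step 1 of Theorem 4.2 now yields an admissible triple in which $\operatorname{Cov}\zeta$ and $\bar K$ are block diagonal for $V=\bigoplus_gV_g$.

Decompose $\mathbb R^m\otimes V=\bigoplus_hY_h$, where $Y_h=\bigoplus_pe_p\otimes V_{p\triangle h}$. By (1), $P=\bigoplus_hP_h$, and $P_h$ depends only on which indels of the cell take read $h$. Those $m$ events are independent with probability $\delta$ under every schedule law.

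Let $K_h$ be the conditional mean, given $P_h$, of the compression of $K$ to $Y_h$. Put $K'=\bigoplus_hK_h$. Then $PK'=K'$, and $\tau(K')$ is the block-diagonal part of $\bar K$, which is $\bar K$. By Jensen's inequality, $\tau(K'K'^\top)$ is at most the block-diagonal part of $\tau(KK^\top)$. So (A3) still holds.

Both $\tau(K')$ and $\tau(K'K'^\top)$ depend only on the marginal laws of the $P_h$. The same triple is therefore admissible for every schedule law with this $\delta$. ∎

## 6. Examples

### 6.1. Two explicit curves

The Gaussian phase transition for blocks of real dimension $b$ is [8, 9]
$$\Delta_b(\epsilon)=\min_{t\ge0}\Big\{\epsilon(1+t^2)+(1-\epsilon)E\big(\chi_b/\sqrt b-t\big)_+^2\Big\}.$$

If $\lambda=(1,0)$, then $\epsilon_\lambda(\delta)$ solves $\Delta_m(\epsilon)=\delta$. Indeed, with $s=(1-\epsilon)Ef_1R_1$, feasibility says that $\max_{t\ge0}(2ts-t^2q_1)\ge1-\delta$. Maximizing pointwise over $f_1$ turns the left side into $1-\Delta_m(\epsilon)$.

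If $\lambda=(\frac12,\frac12)$, concavity lets us take $f$ symmetric in its two indices. Averaging the two constraints and repeating the calculation gives $\Delta_{2m}(\epsilon)=\delta$.

### 6.2. Factorizable peaks

An ideal resonance with one phase per dimension has $u=\pm\prod_{j\le d}\exp(\varphi_j\mathbf i_j)$, which is *factorizable* in the sense of [5]. Here $u_1$ and $u_2$ are multiples of a tensor product $w$ of planar vectors. Since $\mathbf i_j$ rotates the $j$th factor by a right angle, $\langle w,\mathbf i_gw\rangle=0$ for $g\ne\emptyset$. So (6) holds for every schedule.

If $Eu=0$, it follows that NUS, RPD and all the PCS schedules of Section 2 have exactly the threshold $\epsilon_\lambda(\delta)$. For example, take $d=2$ and a spectrum with a common phase and fair random signs. At $\delta=1/2$ the threshold is the root of $\Delta_2(\epsilon)=1/2$, about $0.229$.

Theorem 5.2 gives equivalence for biased signs as well. It covers positive peaks with independent, symmetric, nonconstant phase errors.

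### 6.3. Spectra that separate the methods

Multiplication by $e=\prod_{j\le r}(1-\mathbf i_j\mathbf i_d)/2$ projects $V$ orthogonally onto a plane on which all generators agree. Let $u$ be uniform on the unit circle of that plane. Then $Eu=0$ and $\lambda=(\frac12,\frac12)$.

The identity $\langle\mathbf i_d^{|g|}u,\mathbf i_gu\rangle=1$ shows that every $M_g$ is nonzero. Thus *a schedule is optimal for every mean-zero phase law if and only if its reads at an indel are pairwise independent*. NUS and fixed-cardinality PCS both fail this test. For $g\ne\emptyset$ they have $\theta_g=\delta(1-\delta)$ and $\theta_g=-\delta(1-\delta)/(m-1)$, respectively.

For NUS, $e$ commutes with $\mathsf P$, and the problem reduces to complex basis pursuit. By [13], the critical sampling fraction is $\Delta_2(\epsilon)$. For independent PCS it is $\Delta_{2m}(\epsilon)$. Since $\Delta_b(\epsilon)\sim(2/b)\epsilon\log(1/\epsilon)$, the ratio tends to $2^{d-1}$ as $\epsilon\to0$. No larger ratio is possible, because completing every visited indel multiplies the number of reads by at most $2^{d-1}$.

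### 6.4. The origin

Suppose $Eu\ne0$ and (6) holds. By Theorem 5.1(b), one indel out of $N$ strictly changes the limiting threshold, at every $\delta$. The change can be large. With the origin omitted, (A1) forces $\epsilon^*\le1/(1+|Eu|)$. With it read, $\epsilon^*\ge\epsilon_\lambda(\delta)$, which tends to $1$ as $\delta\to1$.

## 7. Discussion

Within this model, both earlier findings have a counterpart in exact recovery. The near equality observed in [5] becomes exact equality for the spectra of Section 6.2. An advantage of PCS, as argued in [4], appears when the phase law has nonzero moments $M_g$. For mean-zero phase factors, the optimal schedules are recognized from pairwise correlations alone. Negative correlation between reads can lower the threshold, just as positive correlation can.

## 8. Concluding remarks

The results do not cover noise, decay, off-grid peaks or exponentially biased schedules. Optimality of independent PCS is proved only when $Eu=0$. The exclusion of point masses is substantive. If all peaks have the same phase factor and the origin is read, then $x_0$ is a minimizer at every density, and only uniqueness is in question.

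## Appendix A. Construction of the limit

Tree expansions are a standard route to universality [10, 11, 12], and the first norm bound below follows an idea of [15]. Working in Wiener chaos lets us dispense with random signs.

Realize the label at $k$ as a fixed function of a standard Gaussian $\gamma_k$, and the schedule in cell $c$ as a fixed function of a standard Gaussian $\gamma_c$. All these variables are independent, and they correspond to orthonormal vectors $e_k,e_c$. Let $\mathcal I$ denote the multiple Wiener integral of a tensor, and $H_a$ the Hermite polynomials. We use the product formula and the equivalence of moments in a fixed chaos [16].

The indices of a tensor are its *legs*. A *flattening* is a matrix obtained by splitting the legs into two nonempty groups.

**Definition A.1.** A *tree* is a family of tensors
$$\mathfrak t_k=e_k^{\otimes a}\otimes\mathfrak b^1_k\otimes\dots\otimes\mathfrak b^n_k,\qquad a+n\ge1,$$
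in which each $\mathfrak b^i$ is a branch. It is *proper* if $a\ge1$ or $n\ge2$. Put $\hat{\mathfrak t}_{c,p}=\sum_lO_{c,p}(l)\mathfrak t_l$. Recursively, a *branch* is a family
$$\mathfrak b_k=\sum_cO_{c,p}(k)\,e_c^{\otimes b}\otimes\hat{\mathfrak t}_{c,p'},\qquad b\ge1,\quad\mathfrak t\text{ proper}.$$

**Lemma A.2.**

*(i) With $k$ counted as a leg, every flattening of a tree has operator norm at most $1$.*

*(ii) For fixed $k$, every flattening of a branch $\mathfrak b_k$ has operator norm at most $\sqrt{m/N}$.*

*(iii) If $\mathfrak t$ is proper, fixing one leg of $\hat{\mathfrak t}_{c,p}$ to a cell $c'$ leaves a tensor of Euclidean norm at most $\sqrt{m/N}$.*

*Proof.* The bound in (i) holds for diagonal tensors $\sum_ie_i^{\otimes n}$ with $n\ge2$, and for the matrices $(O_{c,p}(k))_{c,k}$. It is preserved when one leg of one tensor is contracted with one leg of another. Indeed, for any split of the remaining legs into inputs and outputs, one tensor has an input and the other has an output. Directing the shared leg from the first to the second writes the flattening as a composition of two maps of norm at most $1$. Trees are built by such steps, which proves (i).

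The same argument applies to $\sum_ce_c^{\otimes b}\otimes\hat{\mathfrak t}_{c,p'}$. Multiplying one leg by $O_{c,p}(k)$ gives (ii).

For (iii), the leg must lie in a branch, since otherwise the result is zero. Write $\mathfrak t_l=\mathfrak b_l\otimes\mathfrak t'_l$. Because $\mathfrak t$ is proper, $\mathfrak t'$ is a tree. Let $\mathfrak b_l[c']$ be the branch with that leg fixed. Applying (i) first to $\mathfrak t'$ and then to $\mathfrak b$ bounds the squared norm by
$$\sum_lO_{c,p}(l)^2\,\|\mathfrak b_l[c']\|^2\le m/N .\qquad∎$$

*Proof of Proposition 3.2.* Constants may depend on the trees, but not on $T$.

*Covariances.* Let $z=\mathcal I(\mathfrak b)$ and $z'=\mathcal I(\mathfrak b')$ come from branches. Write $z(k)=\sum_cO_{c,p}(k)w_c$ and $z'(k)=\sum_cO_{c,p'}(k)w'_c$. For $c\ne c'$, each nonzero pairing in $Ew_cw'_{c'}$ fixes a leg of each inner tree. So $Ew_cw'_{c'}=O(1/N)$ by (iii). These terms form a matrix of bounded Frobenius norm. Their contribution to $Ez(k)z'(k)$ has mean square $O(1/N)$ over $k$.

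The remaining terms are $\sum_cO_{c,p}(k)O_{c,p'}(k)Ew_cw_c'$, and $Ew_cw'_c=O(1)$. Expand this sum in characters of $k$. The coefficients have bounded absolute sum. Each nonconstant character arises from $O(N/T)$ cells, so its coefficient is $O(1/T)$. By Parseval's identity, the bounded function $Ez(k)z'(k)$ is asymptotically constant in mean square over $k$.

*Products.* Expand $\mathcal I(\mathfrak t_k)\mathcal I(\mathfrak b_k)$ by the product formula. A term that contracts some but not all legs of $\mathfrak b_k$ is $O(N^{-1/2})$, by (ii). So is a term that contracts $\mathfrak b_k$ with two different factors of $\mathfrak t_k$, or with only part of one branch. Hence, in every $L^p$,
$$\mathcal I(\mathfrak t_k)\mathcal I(\mathfrak b_k)=\mathcal I(\mathfrak t_k\otimes\mathfrak b_k)+\sum_iE[\mathcal I(\mathfrak b_k^i)\mathcal I(\mathfrak b_k)]\,\mathcal I(\mathfrak t_k\setminus\mathfrak b^i_k)+O(N^{-1/2}),$$
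where $\mathfrak t_k\setminus\mathfrak b_k^i$ omits the $i$th branch.

This is the recursion for Wick polynomials. By induction, $\mathcal I(\mathfrak t)$ equals, in $\mathcal S$, the product of $H_a(\gamma)$ with the Wick product of the $\mathcal I(\mathfrak b^i)$, formed using their limiting covariances. All these integrals have mean zero. Therefore, at a uniformly random site, the branch vectors have the limiting moments of a Gaussian family independent of $\gamma$.

Let $\mathcal L$ be the closed span of the branch vectors, and $\mathcal R$ that of the proper tree vectors. By density of polynomials, $L^2(\gamma,\mathcal L)$ is identified with $\mathbb R\oplus\mathcal L\oplus\mathcal R\subset\mathcal S$. Convergence of moments and polynomial approximation show that this identification respects sitewise Lipschitz maps. Measurable dependence on the label is allowed by Lusin's theorem, since the law of $\gamma_k$ does not change with $T$.

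By (i), the covariance matrix of a tree vector has bounded operator norm. Its mean-square norm on the $O(N/T)$ modes outside the cells therefore tends to zero.

*The action of $\mathcal B$.* Let $\mathfrak t$ be proper. By (iii), removing from $\hat{\mathfrak t}_{c,p'}$ all entries that involve $e_c$ changes its integral by $O(N^{-1/2})$ in $L^4$. What remains is independent of $\gamma_c$. This has two consequences.

First, a matrix $B(\gamma_c)$ with finite fourth moments satisfies $\|B\,\mathcal I(\mathfrak t)\|^2\le C\,E\operatorname{tr}B^\top B$ in $\mathcal S$. Second, if $B$ has a single nonzero entry $H_b(\gamma_c)$ with $b\ge1$, then $B\,\mathcal I(\mathfrak t)$ is a branch vector in $\mathcal S$.

If $B\in\mathcal B$ and $\tau(B)=0$, then $EB=0$ by Lemma 3.1. Expanding $B$ in Hermite polynomials now gives $B\mathcal R\subset\mathcal L$.

Define $\mathcal G_n$ as in property 3. If $\mathcal G_n\subset\mathcal L$, then $L^2(\omega,u,\mathcal G_n)\ominus(\mathbb R\oplus\mathcal G_n)\subset\mathcal R$, and so $\mathcal G_{n+1}\subset\mathcal L$. These spaces increase. Let $\mathcal G$ be the closure of their union, put $\mathcal H=L^2(\omega,u,\mathcal G)$, and let $\mathcal N=\mathcal H\ominus(\mathbb R\oplus\mathcal G)$. Then $B\mathcal N\subset\mathcal G$ when $\tau(B)=0$. The space $\mathcal G\oplus\mathcal N$ is the closed span of $\mathcal B\mathcal N$, so it is invariant. ∎

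## Appendix B. From approximate to exact recovery

We work in one plane, with the notation (5). For a random vector put $\|y\|_{L^2}^2=E\|y\|^2$. Constants may depend on $d,\delta,\epsilon,\kappa$.

The first lemma uses the smallest residual of an approximate certificate, as does [13]. There the smoothing is over signs. Here we resample the schedule, using a semigroup identity similar to that of [17].

**Lemma B.1.** *If $\epsilon<\delta$ and $\Gamma_{2\kappa}\to0$ in probability, then $\Pr(\Gamma_\kappa>N^{-1/6})\to0$.*

*Proof.* Fix $\kappa\le a<b\le2\kappa$ and $N^{-1/5}\le\rho\le1$, and put $\eta=\rho^{5/4}$.

*Residuals.* Let $v\in\mathcal D_a$ attain $\Gamma_a$, and put $w=\mathsf Pv$ and $h_a=w-v$. The residual $h_a$ is unique and lies in $\ker\mathsf P$. By first-order optimality, $v$ maximizes $\langle\cdot,h_a\rangle$ over $\mathcal D_a$, site by site, with value $-\Gamma_a^2$. A nearest point of $\mathcal D_b$ has inner product at least $-\Gamma_a\Gamma_b$ with $h_a$. Therefore
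$$(b-a)\,\|(h_a)_{S^c}\|_1\le\Gamma_a\Gamma_b.\tag{9}$$

Let $H$ contain each nonzero indel independently with probability $\eta$. Resample the schedule on $H$, and mark the resulting objects with primes. Let a bar denote projection onto the ball of radius $\rho$. Firm nonexpansiveness of this projection and the maximizing property of $v,v'$ give
$$\|\bar h_a-\bar h_a'\|^2\le\langle h_a-h'_a,\bar h_a-\bar h'_a\rangle\le\langle w-w',\bar h_a-\bar h'_a\rangle=-\langle w,\bar h_a'\rangle-\langle w',\bar h_a\rangle .$$
Only indels in $H$ contribute on the right. The set $H$ is independent of each schedule taken separately, and $\|w\|,\|w'\|\le1$. By Cauchy–Schwarz, the expectation is at most $2\eta\rho$.

If instead we change the label at one site $k$, then
$$\|h_a-h_a'\|^2=-\langle v-v',h_a-h_a'\rangle\le2|h_a(k)-h_a'(k)|/N,$$
so $h_a$ moves by at most $2/\sqrt N$.

Now set $y=\rho^{-1}\bar h_a\,(1-\|\bar h_b\|/\rho)$. This null vector vanishes unless $\Gamma_a\le\Gamma_b<\rho$. Hence
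$$\|y\|\le1,\qquad\|y_{S^c}\|_1\le\frac\rho{b-a},\qquad\|y-y'\|_{L^2}^2\le8\rho^{1/4},\tag{10}$$
where $y'$ refers to the resampled schedule. Changing one label moves $y$ by at most $4/(\rho\sqrt N)$.

*A test vector.* For $t\ne0$, let $\hat y^\flat(t)$ be the projection of $\hat y(t)$ onto the ball of radius $\sqrt{\eta N}$, and let $\hat y^\flat(0)=0$. Put $y^\sharp=y-y^\flat$. Its transform has at most $2/\eta$ nonzero entries, so $|y^\sharp(k)|\le\sqrt{2/\eta}$.

Let $\mathsf E$ be the orthogonal projection in $L^2$ that averages the Fourier coefficient at each $t$ over $J(t)$. Let $\mathsf T$ denote averaging over the resampling, so that $\mathsf Ty^\flat=E[y'^\flat\mid J,\text{labels}]$. Define
$$z=y^\sharp+(1-\mathsf E)\mathsf Ty^\flat .$$
Then $y-z$ is the orthogonal sum of $\mathsf Ey^\flat$ and $(1-\mathsf E)(1-\mathsf T)y^\flat$. Component $g$ of $\hat y^\flat(t)$ vanishes when $g\in J(t)$, which has probability $\delta$. So Cauchy–Schwarz and (10) give
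$$\|y-z\|_{L^2}^2\le(1-\delta)\|y\|_{L^2}^2+8\rho^{1/4}.\tag{11}$$

Conditioning on $t\in H$ averages over $J(t)$. Hence $z(k)-y^\sharp(k)$ is the conditional mean, given the schedule and labels, of
$$Y_k=N^{-1/2}\sum_{t\ne0}\Big(1-\frac{1\{t\in H\}}\eta\Big)F(k,t)^{-1}\hat y'^\flat(t).$$
Given the resampled schedule and the labels, the summands are independent and centered. They are bounded by $\eta^{-1/2}$, and their total variance is at most $1/\eta$. Bernstein's inequality gives $\|z(k)\|_{L^{16}}\le C\eta^{-1/2}$. By Hölder's inequality and interpolation between the first two bounds in (10),
$$|E\langle y_{S^c},z\rangle|\le C\Big(\frac\rho{b-a}\Big)^{7/8}\rho^{-5/8}\le\frac{C\rho^{1/4}}{b-a}.$$

The variance bound and the support bound for $\hat y^\sharp$ apply also to differences. They show that resampling the label at $k$ changes $z(k)$ by at most $C/(\rho\sqrt{\eta N})\le C\rho^{1/4}$ in $L^2$. The changed variable is independent of the event $k\in S$. Thus
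$$\|z_S\|_{L^2}\le\sqrt\epsilon\,\|z\|_{L^2}+C\rho^{1/4}.$$
Expanding the square and using the last two bounds gives
$$\|y-z\|^2_{L^2}\ge(1-\epsilon)\|y\|_{L^2}^2-\frac{C\rho^{1/4}}{b-a}.$$
Since $\epsilon<\delta$, comparison with (11) yields $\|y\|_{L^2}^2\le C\rho^{1/4}/(b-a)$.

*Iteration.* If $\Gamma_b\le\rho/2$ and $\Gamma_a>\rho/4$, then $\|y\|\ge1/8$. Take $a_j=\kappa(1+1/j)$ and $\rho=2^{1-j}$. For $1\le j\le\frac15\log_2N$, Markov's inequality gives
$$\Pr\big(\Gamma_{a_j}\le2^{-j},\ \Gamma_{a_{j+1}}>2^{-j-1}\big)\le Cj^22^{-j/4}.$$
Sum over $j\ge j_0$ in this range, using $\Gamma_\kappa\le\Gamma_{a_j}\le\Gamma_{2\kappa}$. Then let $T\to\infty$, followed by $j_0\to\infty$. ∎

**Lemma B.2.** *Let $\epsilon<\delta$. With probability tending to one, the schedule has the following property. Outside a set of supports of probability at most $e^{-cN^{0.9}}$, every $h\in\ker\mathsf P$ satisfies $\|h\|\le N^{1/10}\|h_{S^c}\|_1$.*

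*Proof.* We use the following result of [18]. Let $W$ be the unitary Fourier matrix of $G$, and let the $\xi_t$ be independent Bernoulli$(\delta)$ variables. Then the largest norm of a principal submatrix of $W^*\operatorname{diag}(\xi-\delta)W$ of size at most $N/\log^5N$ tends to zero in probability.

Diagonalize $\mathbf i_1,\dots,\mathbf i_r$ over $\mathbb C$. This writes $\mathsf P-\delta$ as a sum of $m^3$ terms. Each is such a matrix, with reflected row and column indices, tensored with an operator of norm at most $1$. Fixing the reads at the origin changes a submatrix of size $n$ by $O(n/N)$. Put $s=\lfloor N^{0.9}\rfloor$ and $\mathsf Q=1-\mathsf P$. With probability tending to one,
$$\|1_\Lambda\mathsf Q\|_{\rm op}^2\le1-\tfrac12(\delta+\epsilon)\quad\text{for all }|\Lambda|\le3s.\tag{12}$$
Fix such a schedule and a set $D\subset G$ with $|D|\le\lceil N^{0.85}\rceil$. We may assume $\epsilon>0$, by monotonicity in $S$.

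Let $y$ be a random vector supported on $S\cup D$ that is a polynomial of degree at most $s+1$ in the support indicators. Write its orthonormal Walsh expansion as $y=\sum_\Lambda y^\Lambda\chi_\Lambda$, and define the orthogonal projection
$$\mathsf ny=\sum_\Lambda1_{\Lambda\cup D}\,y^\Lambda\chi_\Lambda .$$
At a site $k\notin D$, the vector $(1-\mathsf n)y$ is the average of $y(k)$ over the indicator at $k$. Since $y(k)=0$ unless $k\in S$, Cauchy–Schwarz gives $\|\mathsf ny\|_{L^2}^2\ge(1-\epsilon)\|y\|_{L^2}^2$. Applying (12) to each Walsh coefficient, we obtain
$$\|\mathsf Py\|_{L^2}\ge\|\mathsf ny\|_{L^2}-\|\mathsf n\mathsf Qy\|_{L^2}\ge c_1\|y\|_{L^2}$$
for a constant $c_1>0$.

Put $\mathsf M=1_{S\cup D}$. The map $\mathsf M\mathsf Q$ multiplies the squared $L^2$ norm of such a vector by at most $1-c_1^2$, and raises its degree by at most one. Iterating from the columns of $\mathsf M$ gives
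$$E\operatorname{tr}(\mathsf M\mathsf Q\mathsf M)^{2s}\le2mN(1-c_1^2)^s .$$
By Markov's inequality, $\|\mathsf M\mathsf Q\mathsf M\|_{\rm op}^2\le1-c_1^2/2$ except with probability $e^{-c_2s}$. There are $e^{o(s)}$ choices of $D$, so a union bound covers all of them. On that event, $\|y\|\le C\|\mathsf Py\|$ for every vector supported on any such $S\cup D$.

For $h\in\ker\mathsf P$, let $D$ index its $\lceil N^{0.85}\rceil$ largest entries off $S$. Since $\mathsf P\mathsf Mh=-\mathsf P(1-\mathsf M)h$,
$$\|h\|\le C\|(1-\mathsf M)h\|\le CN^{0.075}\|h_{S^c}\|_1 .\qquad∎$$

## Appendix C. A Gaussian comparison

**Lemma C.1.** *Let $A$ have one or two elements, and let $\alpha_a,\beta_a>0$. For $s\in[0,\infty)^A$ put*
$$\Psi(s)=\max\Big\{\sum_a(\alpha_af_a\sqrt{s_a}-\beta_af_a^2):\ f_a\ge0,\ \sum_af_a^2\le1\Big\}.$$
*Let the $\zeta_a\in\mathbb R^m$ be centered and jointly Gaussian, with $E|\zeta_a|^2=1$. Then $E\Psi((|\zeta_a|^2)_a)\le E\Psi((R_a^2)_a)$. Equality holds only if the $\zeta_a$ are independent with law $N(0,I_m/m)$.*

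*Proof.* Lagrange duality gives
$$\Psi(s)=\min_{t\ge0}\Big\{t+\sum_a\frac{\alpha_a^2s_a}{4(\beta_a+t)}\Big\},\qquad\partial_a\Psi=\frac{\alpha_a^2}{4(\beta_a+t(s))}.$$
The minimizer $t(s)$ is Lipschitz. It vanishes on a bounded simplex and has positive partial derivatives outside it. Hence all second partial derivatives of $\Psi$ are bounded and nonpositive, and they are strictly negative outside that simplex.

Put $X_a=|\zeta_a|^2$. When $|A|=2$, let $X_2'$ be an independent copy of $X_2$. Integrating twice gives
$$E\Psi(X_1,X_2)-E\Psi(X_1,X_2')=\iint\partial_1\partial_2\Psi\;\operatorname{Cov}\big(1\{X_1\le s_1\},1\{X_2\le s_2\}\big)\,ds_1\,ds_2.\tag{13}$$
The Gaussian correlation inequality [19] states that symmetric convex sets are nonnegatively correlated under any centered Gaussian law. So (13) is nonpositive.

Next write $X_a=\sum_ip_i\xi_i^2$, with $\xi$ standard Gaussian and $\sum_ip_i=1$. Its conditional mean given $|\xi|^2$ is $|\xi|^2/m$. Jensen's inequality in each independent coordinate now proves the bound. It is strict unless every $p_i=1/m$, because $\Psi$ is strictly concave in each variable for large values.

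Finally, suppose both vectors are isotropic, and rotate them so that their cross-correlation is diagonal with entries $r_i\ge0$. At $s_1=s_2>0$, the covariance in (13) equals $\sum_{n\ne0}b_n^2\prod_ir_i^{n_i}$, where the $b_n$ are the Hermite coefficients of the indicator of a ball. The coefficient of each $H_2(\xi_i)$ is nonzero. If some $r_i>0$, the covariance is therefore positive on and near the diagonal, and (13) is strictly negative. ∎
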